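\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\cx}{\prec_{\mathrm{cx}}}
\newcommand{\fin}{\hfill$\diamond$}
\numberwithin{equation}{section}

\begin{document}
\title[Reinsurance with prescribed retention laws]{Reinsurance with prescribed retention laws:\\ deterministic treaties and vanishing risk}
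\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several insurers each prescribe the law of their retained loss, and one reinsurer seeks the least risky way to deliver these laws. Acciaio, Albrecher and Garc\'ia Flores posed this multi-marginal transport problem and solved a discretized instance numerically, obtaining a randomized treaty. We show that randomization is never needed when two or more claims have a joint density, whatever law-invariant criteria the parties apply to their own losses. For arbitrary claims, we identify a convex-order lower bound for the reinsurer's loss and construct one treaty that attains it up to the largest single claim. Our main result is that, for $n$ i.i.d.\ claims with finite variance and with absolutely continuous claim and retention laws, the reinsurer's loss can be made exactly constant with probability tending to one. The minimal variance decays at an explicit exponential rate for bounded claims and a class of light-tailed ones. For regularly varying claims with asymptotically proportional cession, it is equivalent to an explicit multiple of $n^3\bbP(X_1>n)$.
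\end{abstract}
\maketitle

\section{Introduction}
Since de Finetti, Borch and Arrow, the theory of optimal reinsurance has asked how a claim should be divided between an insurer and a reinsurer; see \cite[Ch.~8]{ABT}. A recurring question is whether a lottery can improve the division. Gajek \& Zagrodny \cite{GZ} and Albrecher \& Cani \cite{AC} described situations where it can, while Guerra \& Centeno \cite{GC} and Guerra \& Moura \cite{GM} gave conditions under which a deterministic treaty is optimal.

Acciaio, Albrecher \& Garc\'ia Flores \cite{AAG} placed this question within optimal transport, where random and deterministic treaties become Kantorovich couplings and Monge maps. This led them to a new kind of problem, stated as the last example of \cite[Section 6]{AAG}. Insurer $i$ faces a claim $X_i$ and asks only that its retained loss $Y_i$ have a given law $\nu_i$. A single reinsurer, who may let each settlement depend on all the claims, has to
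\begin{equation}\tag{P}\label{P}
\text{minimize the risk of}\quad R=\sum_{i=1}^n(X_i-Y_i)\quad\text{subject to}\quad 0\le Y_i\le X_i,\quad Y_i\sim\nu_i .
\end{equation}
They solved a discretized instance with $n=2$ by linear programming. The variance of $R$ fell by about $21\%$ relative to classical contracts, and the optimizer used external randomness. This leaves open whether the randomness is needed, what the optimum is in general, and how large the gain can be. We address the three questions in turn.

First, the randomness is not needed. If $n\ge2$ and the claims have a joint density, every random treaty has a deterministic counterpart that gives each party exactly the same loss distribution (Theorem~\ref{thm:det}). No convexity or continuity of the criteria is involved, and the result holds in any network of insurers and reinsurers. It is false for $n=1$.

Second, \eqref{P} can be solved up to one claim, under arbitrary dependence and for all convex criteria at once (Theorem~\ref{thm:least}). An explicit supermodular set function determines a function $r$ such that $r(X)$ is below every admissible $R$ in convex order, while one admissible treaty has $|R-r(X)|\le\max_iX_i$. We do not give an exact solution for every $n$, a task which contains an NP-hard problem.

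Third, and most importantly, the gain in a large portfolio is essentially the whole risk. For i.i.d.\ claims, separate contracts leave the reinsurer with fluctuations of order $\sqrt n$. Theorem~\ref{thm:main} shows that, if the claim law and the common target law have densities and finite variance, there are deterministic admissible treaties and constants $c_n$ with
\[
\bbP(R=c_n)\to1\qquad\text{and}\qquad \E|R-\E R|\to0,
\]
without any normalization. It also gives the asymptotics of the minimal variance for light and for heavy tails. For instance, let the claims have the Pareto law used in \cite{AAG}, and let each insurer ask for the law of half its claim. Quota-share contracts give $\Var(R)=n/2$, whereas the minimum is asymptotically $27/(4n)$.

We know of no earlier general results on \eqref{P} for $n\geq 2$. Shyamalkumar \& Wang \cite{SW} continued \cite{AAG} for problems of de Finetti type. There, randomness can be removed for convex criteria by conditioning on the claims, but this changes the laws of the $Y_i$. Comonotonic improvement, recently studied under constraints by Blier-Wong \& Lauzier \cite{BL}, changes them too. Prescribed laws for one insurer in continuous time are treated in \cite{AGMP}, and Nutz \& Wang \cite{NW} developed transport between two laws on the line under an order constraint.

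Our proofs borrow several ideas. Lemma~\ref{lem:label} is a countable version of a theorem of Gutmann et al.\ \cite{GKRS}; see also the mutual purification of Chen et al.\ \cite{CHLS}, which concerns finitely many alternatives. What we add is a reduction from the continuum of possible settlements to countably many labels. Lemma~\ref{lem:chain} is an order-constrained relative of the shadows of Beiglb\"ock \& Juillet \cite{BJ}, close to the construction in \cite{NW}. Lemma~\ref{lem:least} adapts the least majorized element of Fujishige \cite{Fuj} and Dutta \& Ray \cite{DR}. Finally, Theorem~\ref{thm:main} recalls the budget balancing of d'Aspremont \& G\'erard-Varet \cite{AGV}. That device preserves expected payments, whereas we must preserve whole distributions and respect $0\le Y_i\le X_i$.

\medskip
\noindent{\bf Notations.} We write $F_\nu$ for the distribution function of $\nu$, and $\bar\sigma(t)=\sigma((t,\infty))$ for the tail of a finite measure $\sigma$. The relation $\nu\prec_1\mu$ means $F_\nu\ge F_\mu$. The convex order $Z\cx Z'$ means that $\E Z=\E Z'$ and $\E(Z-t)_+\le\E(Z'-t)_+$ for all $t$. Push-forwards are denoted by $\#$, and $s_C(x)=\sum_{i\in C}x_i$. Sets and functions are Borel.

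\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:form} fixes the setting. The three results are proved in Sections~\ref{sec:det}, \ref{sec:least} and \ref{sec:large}. Section~\ref{sec:ex} works out examples, one of them in closed form, and Section~\ref{sec:conc} discusses what remains open. An auxiliary coupling lemma is proved in the appendix.

\section{Problem formulation}\label{sec:form}
Let $X=(X_1,\dots,X_n)$ be a vector of non-negative integrable claims with law $\mu$ and marginals $\mu_i$. Let $\nu_i\prec_1\mu_i$ be probability measures on $\bbR_+$.

\begin{definition}
A treaty is the law of a pair $(X,Y)$ with $0\le Y_i\le X_i$ for all $i$. Its cessions are $R_i=X_i-Y_i$, and $R=\sum_iR_i$. It is deterministic if $Y$ is a function of $X$, and admissible if $Y_i\sim\nu_i$ for all $i$. A treaty for a single claim is called a contract.
\end{definition}

The set $\calS$ of admissible treaties is non-empty, convex and weakly compact, and $\E R$ is constant on it. If the claims have finite variances, $\Var(R)$ is lower semi-continuous on $\calS$ and attains its minimum.

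We enlarge the probability space freely and use two standard facts. For random vectors $\xi,\zeta$ there is a map $\Phi$ such that $(\xi,\Phi(\xi,U))\sim(\xi,\zeta)$ whenever $U$ is uniform on $[0,1]$ and independent of $\xi$. For real $\zeta$, there is a uniform $U$, independent of $\xi$, such that $\zeta$ is the conditional $U$-quantile of $\zeta$ given $\xi$. We call $U$ the \emph{distributional transform of $\zeta$ given $\xi$}. It is a function of $(\xi,\zeta)$ if the conditional laws have no atoms.

\section{Deterministic treaties}\label{sec:det}
It costs nothing to treat a general market with $n'$ parties. Let $\mathcal E$ be the set of pairs $(i,j)$ such that party $j$ may carry a part of claim $i$. A \emph{sharing scheme} is a non-negative random array $(T_{ij})_{(i,j)\in\mathcal E}$ with $\sum_jT_{ij}=X_i$. The loss of party $j$ is $Z_j=\sum_iT_{ij}$. Treaties are the case $Z=(Y_1,\dots,Y_n,R)$.

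\begin{theorem}\label{thm:det}
Let $n\ge2$ and let $\mu$ be absolutely continuous. For every sharing scheme there is another one, which is a function of $X$, whose losses satisfy $Z_j'\sim Z_j$ for every $j$.
\end{theorem}

Consequently, any problem whose objective and constraints involve only the laws of the individual $Z_j$ has the same value over deterministic schemes. It has a deterministic optimizer whenever it has an optimizer. In particular, the continuous variance problem that was discretized in \cite{AAG} has a Monge solution.

\begin{remark}
The theorem fails for $n=1$. Let $Y=U$ be uniform, $R=(1-U)^2$ and $X=Y+R$, which has a density. A pair $(Y',R')$ with the same marginals and the same sum has the same covariance, and this is the least possible one. It is therefore countermonotonic, so $(X,Y')\sim(X,Y)$. Since $U$ and $1-U$ give the same claim, $Y'$ is not a function of $X$. \fin
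\end{remark}

\begin{lemma}\label{lem:label}
Under the assumptions of Theorem~\ref{thm:det}, let $L$ be a random variable with countably many values. There is a function $L'$ of $X$ such that $(L',s_C(X))\sim(L,s_C(X))$ for every non-empty $C\subset\{1,\dots,n\}$, and $\bbP(L=l\mid X)>0$ a.s.\ on $\{L'=l\}$.
\end{lemma}
\begin{proof}
Put $p_l(x)=\bbP(L=l\mid X=x)$. Consider the sequences $(z_l)$ in $L^\infty(\mu)$ such that, for all $l$ and $C$,
\[
z_l\ge0,\qquad \textstyle\sum_lz_l\le1,\qquad z_l=0\text{ on }\{p_l=0\},\qquad {s_C}_\#(z_l\mu)={s_C}_\#(p_l\mu).
\]
They form a non-empty convex set, compact in the product of the weak$^*$ topologies. Comparing total masses gives $\sum_lz_l=1$. By the Krein--Milman theorem, it suffices to show that an extreme point consists of indicator functions.

Suppose it does not. Then there are $l\ne l'$, $\varepsilon>0$ and a bounded set $E$ of positive Lebesgue measure on which $z_l$, $z_{l'}$ and the density $\varrho$ of $\mu$ all exceed $\varepsilon$. As $n\ge2$, we can choose vectors $v_C\ne0$ with $s_C(v_C)=0$. Let $B$ be the set of $x\in E$ which stay in $E$ when the sum of any subfamily of the $v_C$ is added. If the $v_C$ are short enough, $B$ has positive measure, by continuity of translations in $L^1$. Put
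\[
\phi=\Big(\prod_C\nabla_C\Big)\one_B,\qquad\text{where }\nabla_Ch=h-h(\cdot-v_C).
\]
This function is bounded and vanishes outside $E$. The operators commute, so ${s_C}_\#(\phi\,dx)=0$ for each $C$. Also $\phi\ne0$, since its Fourier transform is a product of non-zero analytic functions. For small $\delta$ we may add $\pm\delta\phi/\varrho$ to $z_l$ and subtract it from $z_{l'}$, contradicting extremality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
\textit{Step 1. Feasibility is certified by a countable label.}
Regard $H\subset\mathcal E$ as a bipartite graph on all claims and parties. Write its connected components as pairs $(C,D)$ of a set of claims and a set of parties. The linear map sending an array in $\bbR^H$ to its row and column sums has image
\[
\Lambda_H=\{(x,z)\mid s_C(x)=s_D(z)\text{ for every component }(C,D)\},
\]
as one sees by solving along a spanning forest. Linear surjections are open, so the image $O_H$ of $(0,\infty)^H$ is open in $\Lambda_H$.

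Now take $H=\{(i,j)\mid T_{ij}>0\}$. Then $(X,Z)\in O_H$, so there are open boxes $Q\ni X$ and $Q'\ni Z$ with rational vertices such that
\begin{equation}\label{eq:box}
(Q\times Q')\cap\Lambda_H\subset O_H .
\end{equation}
Choose the first such pair in a fixed enumeration, put $L=(H,Q,Q')$, and let $L'$ be given by Lemma~\ref{lem:label}.

\smallskip\noindent\textit{Step 2. Construction of the losses.}
Fix $l=(H,Q,Q')$ of positive probability and condition on $\{L'=l\}$. Then $X\in Q$ a.s., and $X$ still has a density. No claim is isolated in $H$, because $X_i>0$ a.s. Isolated parties receive $Z_j'=0$. For any other component $(C,D)$, take a linear form not proportional to $s_C$. The distributional transform $U_C$ of its value at $X$, given $s_C(X)$, is a function of $X$. We can thus define $Z'_D=(Z'_j)_{j\in D}$ as a function of $(s_C(X),U_C)$ so that
\[
\operatorname{Law}\big(s_C(X),Z'_D\mid L'=l\big)=\operatorname{Law}\big(s_C(X),Z_D\mid L=l\big).
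\]
The first marginals here agree by Lemma~\ref{lem:label}. Summing over $l$ gives $Z'_j\sim Z_j$.

Each party belongs to exactly one component and $Q'$ is a product, so $(X,Z')\in(Q\times Q')\cap\Lambda_H$ a.s.\ on $\{L'=l\}$. By \eqref{eq:box}, some non-negative array has row sums $X$ and column sums $Z'$. The one of least Euclidean norm is a Borel function of $X$.
\end{proof}

\section{The optimum up to a single claim}\label{sec:least}
In this section $\mu$ is arbitrary. For finite measures $\sigma,\nu$ on $\bbR_+$ and for $A\subset\bbR^n_+$, put
\[
\Gamma_\nu(\sigma)=\int_0^\infty\sup_{u\ge t}\,(\sigma-\nu)((t,u])\,dt,\qquad
g(A)=\sum_{i=1}^n\Gamma_{\nu_i}\big(\bbP(X\in A,\,X_i\in\cdot\,)\big).
\]
We will see that $g(A)$ is the least expected amount that the reinsurer must pay on $\{X\in A\}$.

\begin{theorem}\label{thm:least}
There is a unique $r\in L^1(\mu)$ such that, for every $t$, the set $\{r>t\}$ is the smallest maximizer of $g(A)-t\mu(A)$, up to null sets. Moreover:
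\begin{itemize}
\item[(i)] $\E(r(X)-t)_+=\max_A\{g(A)-t\mu(A)\}$, and $r(X)\cx R$ for every admissible treaty.
\item[(ii)] There is an admissible treaty for which $\E[R\mid X]=r(X)$ and the conditional law of $R$ given $X$ is carried by an interval of length $\max_iX_i$.
\end{itemize}
\end{theorem}

A law on an interval of length $M$ has variance at most $M^2/4$, so the following is immediate.

\begin{corollary}\label{cor:gap}
If the claims have finite variances, then
\[
\Var(r(X))\le\min_{\calS}\Var(R)\le\Var(r(X))+\tfrac14\E\max_iX_i^2 .
\]
If they are bounded by $M$, the treaty in (ii) is within $M$ of the optimum for every monotone, cash-additive risk measure that respects the convex order, whatever $n$ and the dependence.
\end{corollary}

The key fact is that one treaty can minimize the expected payment on all members of a chain of events simultaneously. We first prove it for one insurer.

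\begin{lemma}\label{lem:chain}
Let $\nu\prec_1\mu_1$.
\begin{itemize}
\item[(i)] If $Y_1\le X_1$ and $Y_1\sim\nu$, then $\E[R_1\one_B]\ge\Gamma_\nu(\bbP(B,X_1\in\cdot\,))$ for every event $B$.
\item[(ii)] Let $0=\sigma_0\le\sigma_1\le\dots\le\sigma_k=\mu_1$. There are measures $\pi_1,\dots,\pi_k$ on $\{(x,y)\mid 0\le y\le x\}$, with first marginals $\sigma_j-\sigma_{j-1}$ and second marginals summing to $\nu$, such that
$\int(x-y)\,d(\pi_1+\dots+\pi_j)=\Gamma_\nu(\sigma_j)$ for all $j$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), write $\E[R_1\one_B]=\int_0^\infty\bbP(B,Y_1\le t<X_1)\,dt$. For every $u\ge t$, the integrand is at least $\bbP(B,t<X_1\le u)-\bbP(t<Y_1\le u)$.

For (ii), put $G_j=\bar\nu-\bar\sigma_j$ and $H_j(t)=\sup_{u\ge t}G_j(u)$ for $t\in\bbR$. The $H_j$ are right-continuous and vanish at $+\infty$, with $H_0=\bar\nu$ and $H_k=0$. Since $G_j\le\bar\mu_1-\bar\sigma_j\le1-\sigma_j(\bbR_+)$, we have $H_j(t)=1-\sigma_j(\bbR_+)$ for $t<0$.

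Let $\gamma_j=\sigma_j-\sigma_{j-1}$, so that $G_{j-1}=G_j+\bar\gamma_j$. For $s<t$,
\[
H_j(s)-H_j(t)=\Big(\sup_{[s,t]}G_j-\sup_{[t,\infty)}G_j\Big)_+ .
\]
Passing from $j$ to $j-1$ raises the first supremum by at least $\bar\gamma_j(t)$, and the second by at most $\bar\gamma_j(t)$. Hence $H_{j-1}-H_j$ is non-increasing and at most $\bar\gamma_j$. It is thus the tail of a measure on $\bbR_+$ which has the mass of $\gamma_j$ and is stochastically smaller. Let $\pi_j$ be the quantile coupling of $\gamma_j$ with this measure. The tails telescope, so the second marginals sum to $\nu$, and
\[
\int(x-y)\,d(\pi_1+\dots+\pi_j)=\int_0^\infty(\bar\sigma_j-\bar\nu+H_j)\,dt=\Gamma_\nu(\sigma_j).\qedhere
\]
\end{proof}

For a set $\calT$ of treaties, put $g_\calT(A)=\inf_\calT\E[R\one_A(X)]$. Say that $\calT$ has the \emph{chain property} if, for all $A_1\subset\dots\subset A_k$, one treaty in $\calT$ attains every $g_\calT(A_j)$. The \emph{upper level sets} of a function $r$ are the sets $\{r>t\}$ and $\{r\ge t\}$.

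\begin{lemma}\label{lem:least}
Let $\calT$ be a non-empty, convex, weakly compact set of treaties with the chain property, on which $\E R$ is constant. For some treaty in $\calT$, the function $r(x)=\E[R\mid X=x]$ satisfies $\int_Ar\,d\mu=g_\calT(A)$ on all its upper level sets. Furthermore, $r(X)\cx R$ for every treaty in $\calT$.
\end{lemma}
\begin{proof}
The map sending a treaty to $\E[R\mid X=\cdot\,]$ is affine, and continuous into $L^1(\mu)$ with its weak topology. Indeed, continuity is clear when testing against compactly supported continuous functions, and the bound $0\le R\le\sum_iX_i$ extends it to bounded ones. The image $\calK$ of $\calT$ is therefore convex and weakly compact.

Let $r$ minimize $\int h(k)\,d\mu$ over $k\in\calK$, where $h(t)=\sqrt{1+t^2}$. The upper level sets of $r$ form a chain. By the chain property and compactness, some $k\in\calK$ has $\int_Ak\,d\mu=g_\calT(A)$ on all of them. Minimality of $r$ gives
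\[
0\le\int h'(r)(k-r)\,d\mu=\int_0^\infty h''(t)\int_{\{r>t\}}(k-r)\,d\mu\,dt .
\]
The inner integral is non-positive and right-continuous in $t$, so it vanishes for $t\ge0$. It vanishes for $t<0$ since the means agree. Left limits cover the sets $\{r\ge t\}$. Finally, every treaty in $\calT$ satisfies
\[
\E(r(X)-t)_+\le\E[(R-t)\one_{\{r(X)>t\}}]\le\E(R-t)_+ .\qedhere
\]
\end{proof}

The next observation is known from risk aggregation; cf.\ \cite{EWW}.

\begin{lemma}\label{lem:round}
Finitely many laws, each carried by an interval of length $M$, can be coupled so that their sum lies in an interval of length $M$.
\end{lemma}
\begin{proof}
If a non-decreasing and a non-increasing function both have oscillation at most $M$, so does their sum. It therefore suffices to couple each new summand countermonotonically with the sum of the previous ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:least}]
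Let $\varnothing=A_0\subset A_1\subset\dots\subset A_k=\bbR^n_+$. For each $i$, apply Lemma~\ref{lem:chain}(ii) to $\nu_i$ and $\sigma_j=\bbP(X\in A_j,X_i\in\cdot\,)$. On $\{X\in A_j\setminus A_{j-1}\}$, draw $Y_i$ from the disintegration of $\pi_j$ at $X_i$. This treaty is admissible and has $\E[R\one_{A_j}(X)]=g(A_j)$ for all $j$. By Lemma~\ref{lem:chain}(i), $g_\calS=g$ and $\calS$ has the chain property.

Take $r$ from Lemma~\ref{lem:least}. For every $A$,
\[
g(A)-t\mu(A)\le\int_A(r-t)\,d\mu\le\E(r(X)-t)_+ .
\]
Equality holds throughout for $A=\{r>t\}$, and it requires $A\supset\{r>t\}$ up to a null set. This proves the characterization of $r$, its uniqueness, and (i).

For (ii), start from an admissible treaty with $\E[R\mid X]=r(X)$, and recouple the conditional laws of $R_1,\dots,R_n$ given $X$ by Lemma~\ref{lem:round}. This uses only conditional quantiles and distributional transforms, so it is measurable in $X$. The law of each pair $(X,Y_i)$ is unchanged.
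\end{proof}

\begin{remark}
The chain $A\cap B\subset A\cup B$ shows that $g$ is supermodular. With finitely many scenarios, the level sets of $r$ are thus found by submodular minimization. The remaining gap is combinatorial. If $X_i=x_i$ is constant and $\nu_i$ is uniform on $\{0,x_i\}$, then $r=\frac12\sum_ix_i$ and the minimal variance is $\min_C(s_C(x)-r)^2$. Deciding whether it vanishes is the NP-complete partition problem. Taking $x_i=1$ and $n$ odd shows that the constant $1/4$ in Corollary~\ref{cor:gap} is sharp. \fin
\end{remark}

\section{Large portfolios}\label{sec:large}
Throughout this section we make the following assumption.

\begin{assumption}\label{ass}
The claims are i.i.d.\ with law $\mu_1$ and finite variance. All insurers have the same target $\nu\prec_1\mu_1$, with $\nu\ne\mu_1$. Both laws are absolutely continuous.
\end{assumption}

Let $V_n=\min_\calS\Var(R)$, and put
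\[
\tau=F_\nu^{-1}\circ F_{\mu_1},\qquad f(x)=x-\tau(x),\qquad m=\E f(X_1)>0,\qquad\Delta=F_\nu-F_{\mu_1}.
\]
Every admissible treaty has $\E R=nm$. The monotone coupling minimizes convex functions of the difference \cite[Ch.~2]{San}, so $f(X_1)\cx R_1$ for every admissible contract. The least variance under independent settlement is therefore $n\Var(f(X_1))$. We also need the functions
\[
a(x)=\Leb\{t\in[0,x)\mid\nu((t,x])=0\},\qquad b(x)=\Leb\{t\in[0,x)\mid\Delta>0\text{ on }[t,x]\}.
\]
They turn out to be the least and the greatest possible cession of a claim $x$. If $\nu$ has support $\bbR_+$ and $\Delta>0$ on $(0,\infty)$, then simply $a(x)=0$ and $b(x)=x$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} the following hold.
\begin{itemize}
\item[(i)] There are deterministic admissible treaties and constants $c_n$ such that, as $n\to\infty$,
\[
\bbP(R=c_n)\to1,\qquad\E|R-nm|\to0,\qquad\Var(R)=o(n).
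\]
\item[(ii)] Suppose that $-s^{-1}\log\bbP(f(X_1)>s)\to\lambda^*\in(0,\infty]$ as $s\to\infty$. Suppose also that $\lambda^*=\infty$, as for bounded claims, or that $a(X_1)=0$ a.s. Put
\[
I_+=-\inf_{0\le\lambda<\lambda^*}\log\E e^{\lambda(a(X_1)-m)},\qquad I_-=-\inf_{\lambda\ge0}\log\E e^{\lambda(m-b(X_1))}.
\]
Then $I=\min(I_+,I_-)\in(0,\infty]$ and $n^{-1}\log V_n\to-I$. For each $J<I$, the treaties in (i) can be chosen with $\bbP(R\ne c_n)=O(e^{-nJ})$.
\item[(iii)] Suppose that $\bar\mu_1$ is regularly varying with index $-\alpha<-2$, and that $f(x)/x\to\theta>0$ as $x\to\infty$. Then $\delta=m-\E a(X_1)>0$ and
\[
V_n\sim\frac{2\,\theta^\alpha\,\delta^{2-\alpha}}{(\alpha-1)(\alpha-2)}\;n^3\,\bbP(X_1>n).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The mechanism is the following. The reinsurer has to return a fluctuation of order $\sqrt n$ to $n$ insurers, so each takes a share of order $n^{-1/2}$. A contract that contains a lottery can hide such a share. The lottery is tilted against the insurer in bad years and in its favor in good years, and its law stays the same. The lotteries are then coupled so that their own noise cancels exactly. At the end, Theorem~\ref{thm:det} extracts all the randomness from the claims. The scheme fails essentially only when the claims leave no room for the constant payment, which explains the rates. \fin
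\end{remark}

For a contract, let $\kappa_x$ be the conditional law of $R_1$ given $X_1=x$. Let $q_x$ be its quantile function, $k(x)$ its mean, and $\underline q(x)\le\overline q(x)$ the endpoints of its support. Let $D$ be the set of $x$ for which $\kappa_x$ has a non-zero absolutely continuous part. We first construct contracts with as much room as possible. Statements about $x$ hold $\mu_1$-a.e.

\begin{lemma}\label{lem:contract}
Every admissible contract satisfies $a(X_1)\le R_1\le b(X_1)$, and $\E a(X_1)<m<\E b(X_1)$. For every large integer $M$ there is an admissible contract $\pi^M$ such that
\begin{itemize}
\item[(i)] $R_1=f(X_1)$ on $\{X_1>M\}$, and $D\supset\{x\le M\mid f(x)>0\}$;
\item[(ii)] its endpoints satisfy $\underline q^M\le f$, and $\underline q^M\to a$, $\overline q^M\to b$ as $M\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
\textit{Step 1. The bounds.}
We have $R_1=\Leb\{t\mid Y_1\le t<X_1\}$. Fix $t$. The event $\{Y_1>t,\ \nu((t,X_1])=0\}$ is null, since on it $\nu((t,Y_1])=0$. If $\Delta$ has a zero in $[t,\infty)$ and $z$ is the first one, then $\bbP(Y_1\le t,\,X_1\ge z)\le\Delta(z)=0$. Fubini's theorem gives both bounds.

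\smallskip\noindent\textit{Step 2. A contract with $D\supset\{f>0\}$, $\underline q=a$ and $\overline q=b$.}
Consider a rational $t$ for which $E_t=\{\tau(X_1)\le t<X_1\}$ is not null. On $E_t$, replace the retention $\tau(X_1)$ by an independent draw from its law given $E_t$. This gives an admissible contract whose conditional laws are absolutely continuous on $E_t$. These events cover $\{f(X_1)>0\}$ up to a null set.

Next let $p\in(0,1)$. Applying Lemma~\ref{lem:chain}(ii) to the chain $0\le p\mu_1\le\mu_1$ gives an admissible contract with a part that has first marginal $p\mu_1$. The mean cession on this part is
\[
\frac{\Gamma_\nu(p\mu_1)}p=\int_0^\infty\sup_{u\ge t}\Big(\mu_1-\frac\nu p\Big)((t,u])\,dt\le\int_0^\infty\mu_1\{x>t\mid\nu((t,x])<p\}\,dt,
\]
because only $u$ with $\nu((t,u])<p$ contribute. Similarly, the chain $0\le(1-p)\mu_1\le\mu_1$ gives a contract whose second part has first marginal $p\mu_1$. Since $m=\int_0^\infty\Delta$, the mean cession on that part is
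\begin{align*}
\frac{m-\Gamma_\nu((1-p)\mu_1)}p&=\int_0^\infty\inf_{u\ge t}\Big(\frac{\Delta(u)}p+\mu_1((t,u])\Big)\,dt\\
&\ge\int_0^\infty\mu_1\{x>t\mid\Delta\ge p\text{ on }[t,x]\}\,dt .
\end{align*}
Here we used that either $\Delta(u)\ge p$, or every $x$ in the last set is smaller than $u$. As $p\to0$, the two bounds tend to $\E a(X_1)$ and $\E b(X_1)$.

Mix all these contracts, over rational $t$ and $p$, with positive weights. The mixture has $D\supset\{f>0\}$, $\E\underline q(X_1)\le\E a(X_1)$ and $\E\overline q(X_1)\ge\E b(X_1)$. By Step 1, $\underline q=a$ and $\overline q=b$. As $\kappa_x$ is non-degenerate on $D$, we get $\E a(X_1)<m<\E b(X_1)$.

\smallskip\noindent\textit{Step 3. Truncation.}
On $\{X_1>M\}$ retain $\tau(X_1)$. On $\{X_1\le M\}$ use Step 2 for the conditional laws of $X_1$ and $\tau(X_1)$. These have distribution functions $\min(F_{\mu_1}/F_{\mu_1}(M),1)$ and $\min(F_\nu/F_{\mu_1}(M),1)$, and their monotone map is again $\tau$. This gives (i), and $\underline q^M\le f$ by Step 1.

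A fixed interval is charged by the truncated target for all large $M$ if it is charged by $\nu$, and for no $M$ otherwise. Hence $\underline q^M\to a$. Once $F_{\mu_1}(M)>F_{\mu_1}(x)$, truncation does not change the zeros of $\Delta$ in $[0,x]$, so $\overline q^M(x)=b(x)$.
\end{proof}

To cancel the lotteries we need an auxiliary statement on joint mixability, proved in Appendix~\ref{app}. Call a measure on $\bbR$ \emph{$j$-spread} if it dominates $j^{-1}\Leb|_E$, for a set $E$ filling at least three quarters of an interval of length $1/j$. By Lebesgue's density theorem, a measure with a non-zero absolutely continuous part is $j$-spread for all large $j$.

\begin{lemma}\label{lem:mix}
For $M>0$ and $j\in\mathbb N$ there is $N_0$ with the following property. If finitely many laws are each carried by an interval of length $M$, and at least $N_0$ of them are $j$-spread, then they have a coupling with constant sum. It can be chosen to depend measurably on the laws.
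\end{lemma}

The next proposition is the core of the argument. It coordinates $n$ copies of a given contract while preserving even the joint law of each pair $(X_i,Y_i)$.

\begin{proposition}\label{prop:coord}
Let $\pi$ be an admissible contract with $\overline q-\underline q\le M$ and $\mu_1(D)>0$. Fix $p\in(0,1)$, $\varepsilon>0$ and $\beta\in(\mu_1(D^c),1)$. Put
\begin{gather*}
w_p(x)=pk(x)+\frac{1-p}p\int_0^pq_x(u)\,du,\qquad v_p(x)=pk(x)+\frac{1-p}p\int_{1-p}^1q_x(u)\,du,\\
\Xi_+=\Big(\sum_{i=1}^nw_p(X_i)-n(m-\varepsilon)\Big)_+,\qquad\Xi_-=\Big(n(m+\varepsilon)-\sum_{i=1}^nv_p(X_i)\Big)_+ .
\end{gather*}
For all large $n$, there are a constant $c_n$ and a treaty with $(X_i,Y_i)\sim\pi$ for all $i$, such that
\begin{align*}
\bbP(R\ne c_n)+\E|R-c_n|&\le\E\Xi_++\E\Xi_-+\beta^n,\\
\E(R-c_n)^2&\le\E\Xi_+^2+\E\Xi_-^2+\beta^n .
\end{align*}
\end{proposition}
\begin{proof}
For $A\subset\bbR^n_+$, write $P_i=\bbP(X\in A\mid X_i)$ and abbreviate $\one_A(X)$ to $\one_A$. Put $K=\sum_ik(X_i)$. Implied constants depend only on $\pi$, $M$ and $p$.

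\smallskip\noindent\textit{Step 1. Choice of the conditional mean.}
Let $\calT_\pi$ be the set of treaties with $(X_i,Y_i)\sim\pi$ for all $i$. Conditioning on $X_i$ shows that they satisfy $\E[R_i\one_A]\ge\E\int_0^{P_i}q_{X_i}$. Given $A_1\subset\dots\subset A_l=\bbR^n_+$, let $U_i$ be the distributional transform of $\min\{j\mid X\in A_j\}$ given $X_i$, and put $R_i=q_{X_i}(U_i)$. Then $X\in A_j$ exactly when $U_i\le\bbP(X\in A_j\mid X_i)$, a.s., so equality holds for every $A_j$.

Thus $\calT_\pi$ has the chain property. So does $\calT=p\,\pi^{\otimes n}+(1-p)\calT_\pi\subset\calT_\pi$, where $\pi^{\otimes n}$ denotes independent settlement. Lemma~\ref{lem:least} gives a treaty $\eta\in\calT$ whose conditional mean $r=r(X)$ satisfies
\begin{equation}\label{eq:tight}
\E[r\one_A]=p\,\E[K\one_A]+(1-p)\sum_{i=1}^n\E\int_0^{P_i}q_{X_i}(u)\,du
\end{equation}
on its upper level sets $A$. Since $\pi^{\otimes n}\in\calT$, it also gives $\Var(r)=O(n)$.

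\smallskip\noindent\textit{Step 2. A median $c_n$ of $r$ satisfies $\bbP(r\ne c_n)=O(n^{-1/2})$ and $c_n=nm+O(\sqrt n)$.}
Put $\phi_x(s)=sk(x)-\int_0^sq_x$. This function is concave and $M$-Lipschitz on $[0,1]$, and vanishes at both endpoints. Also $\phi_x(1/2)>0$ for $x\in D$. Let $A$ be an upper level set and $s=\mu(A)$. Then $\E[r\one_A]\ge nms$, so \eqref{eq:tight} gives
\[
(1-p)\sum_i\E\phi_{X_i}(P_i)\le\E[(K-nm)\one_A]=O(\sqrt n).
\]
By independence, the variables $P_i-s$ are projections of $\one_A-s$ onto mutually orthogonal subspaces of $L^2$. Hence $\sum_i\E(P_i-s)^2\le1$ and $\sum_i\E|P_i-s|\le\sqrt n$. By concavity and the Lipschitz bound,
\[
2n\min(s,1-s)\,\E\phi_{X_1}(1/2)\le n\,\E\phi_{X_1}(s)=O(\sqrt n).
\]
Applying this to $\{r>c_n\}$ and $\{r\ge c_n\}$ proves the first claim. The second holds because a median is within one standard deviation of the mean.

\smallskip\noindent\textit{Step 3. The tails of $r$.}
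Let $s\ge0$ and $A=\{r>c_n+s\}$. Since $q_x$ is non-decreasing with oscillation at most $M$,
\[
\int_0^{P_i}q_{X_i}\le P_i\Big(\frac1p\int_0^pq_{X_i}+M\one_{\{P_i>p\}}\Big).
\]
With $N=\sum_i\one_{\{P_i>p\}}$, equation \eqref{eq:tight} yields $\E[r\one_A]\le\E[(\sum_iw_p(X_i)+MN)\one_A]$. The summands of $N$ are independent, and $\E N\le n\mu(A)/p$ by Markov's inequality. Therefore $\E(N-1)_+^2\le\E[N(N-1)]\le(n\mu(A)/p)^2$. The Cauchy--Schwarz inequality and Step 2 give
\[
\E[N\one_A]\le\mu(A)+n\mu(A)^{3/2}/p=O(n^{3/4})\,\mu(A).
\]
Consequently, for large $n$ and all $s\ge0$,
\begin{equation}\label{eq:tail}
\bbP(r>c_n+s)+\E(r-c_n-s)_+=\E[(r-c_n-s+1)\one_A]\le\E(\Xi_+-s)_+ .
\end{equation}
The complement of $A=\{r<c_n-s\}$ is an upper level set. Subtracting its identity \eqref{eq:tight} from $\E r=nm$ shows that \eqref{eq:tight} holds for $A$ with $\int_{1-P_i}^1$ in place of $\int_0^{P_i}$. The same argument then gives
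\begin{equation}\label{eq:tail2}
\bbP(r<c_n-s)+\E(c_n-s-r)_+\le\E(\Xi_--s)_+ .
\end{equation}
Taking $s=0$ in \eqref{eq:tail} and \eqref{eq:tail2}, and also integrating them over $s$, we obtain both asserted bounds with $r$ in place of $R$ and without the term $\beta^n$.

\smallskip\noindent\textit{Step 4. Cancellation of the lotteries.}
Let $D_j$ be the set of $x$ for which $p\kappa_x$ is $j$-spread. It is measurable, since the absolutely continuous parts of the $\kappa_x$ have a jointly measurable density. By Fatou's lemma we can fix $j$ and $\beta'$ with $\mu_1(D_j^c)<\beta'<\beta$. Let $N_0$ be given by Lemma~\ref{lem:mix}.

Under $\eta$, the conditional law of $R_i$ given $X$ dominates $p\kappa_{X_i}$ and is carried by an interval of length $M$. Whenever at least $N_0$ claims lie in $D_j$, recouple these conditional laws to have a constant sum. That sum is necessarily $r$, and the law of each $(X,Y_i)$ is unchanged. The remaining event has probability at most $n^{N_0}(\beta')^{n-N_0}$, and on it $|R-r|\le nM$. Since $\E[R\mid X]=r$, we have $\E(R-c_n)^2=\E(r-c_n)^2+\E(R-r)^2$. Replacing $r$ by $R$ thus adds at most $\beta^n$ to each bound, for large $n$.
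\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Proposition~\ref{prop:coord} to $\pi^M$ with $M$ large. Theorem~\ref{thm:det} then makes the treaty deterministic without changing the laws of $R$ and the $Y_i$. Note that $\E w_p(X_1)<m<\E v_p(X_1)$. Moreover, $w_p-\underline q^M$ and $\overline q^M-v_p$ lie in $[0,M]$ and tend to zero as $p\to0$.

\smallskip\noindent\textit{Part (i).}
Fix $M$ and $p$, and take $\varepsilon$ small. Each of $\Xi_\pm$ is then at most $|S_n|\one_{\{|S_n|>\gamma n\}}$, for some $\gamma>0$ and a centered i.i.d.\ sum $S_n$ with finite variance. The sequence $S_n^2/n$ is uniformly integrable, so $\E[S_n^2\one_{\{|S_n|>\gamma n\}}]=o(n)$. Hence $\E\Xi_\pm^2=o(n)$ and $\E\Xi_\pm\to0$. It remains to note that $|c_n-nm|\le\E|R-c_n|$.

\smallskip\noindent\textit{Part (ii), upper bound.}
We have $I>0$ because $\E a(X_1)<m<\E b(X_1)$. Let $0<J<I$. Choose $\lambda_+\in(0,\lambda^*)$ and $\lambda_->0$ with
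\[
\E e^{\lambda_+(a(X_1)-m)}<e^{-J},\qquad\E e^{\lambda_-(m-b(X_1))}<e^{-J}.
\]
Since $\E e^{\lambda_+f(X_1)}<\infty$, dominated convergence lets us replace $(a,b)$ by $(\underline q^M,\overline q^M)$ for large $M$. We can then replace these by $(w_p+\varepsilon,v_p-\varepsilon)$ for small $p$ and $\varepsilon$. As $z_++z_+^2\le C_\lambda e^{\lambda z}$, we get $\E\Xi_\pm+\E\Xi_\pm^2=O(e^{-nJ})$.

If $b(x)>0$, then $\Delta(x)>0$ and so $f(x)>0$. Hence $\mu_1(f=0)\le\mu_1(b=0)<e^{-J}$, by the choice of $\lambda_-$. For large $M$, Lemma~\ref{lem:contract}(i) therefore allows $\beta=e^{-J}$. Both bounds of Proposition~\ref{prop:coord} are then $O(e^{-nJ})$.

\smallskip\noindent\textit{Part (ii), lower bound.}
By Lemma~\ref{lem:contract},
\[
V_n\ge\bbP\Big(\sum_i(a(X_i)-m)\ge1\Big)+\bbP\Big(\sum_i(m-b(X_i))\ge1\Big).
\]
For i.i.d.\ $\zeta_i$ with negative mean and no atom at zero, Cram\'er's theorem \cite[Section 2.2]{DZ} gives
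\[
\liminf_n n^{-1}\log\bbP(\zeta_1+\dots+\zeta_n\ge1)\ge\inf_{\lambda\ge0}\log\E e^{\lambda\zeta_1}.
\]
Indeed, the rate function is continuous at zero if $\bbP(\zeta_1>0)>0$, and otherwise the right side is $-\infty$. On $\{a>0\}$, the number $x-a(x)$ is the left endpoint of a gap in the support of $\nu$. On $\{b>0\}$, $x-b(x)$ is the left endpoint of a component of $\{\Delta>0\}$. So $\{a=m\}$ and $\{b=m\}$ are countable, and the bound applies to both sums. This settles the case $\lambda^*=\infty$.

If $\lambda^*<\infty$ and $a=0$, then $I_+=\lambda^*m$, and we use in addition
\[
\Var(R)\ge\E(R_1-nm)_+^2\ge\E(f(X_1)-nm)_+^2\ge\bbP(f(X_1)>nm+1).
\]

\smallskip\noindent\textit{Part (iii), upper bound.}
We have $\bbP(f(X_1)>s)\sim\theta^\alpha\bar\mu_1(s)$. For $\gamma>0$, Karamata's theorem gives
\begin{equation}\label{eq:kar}
\Psi_n(\gamma):=n\,\E(f(X_1)-n\gamma)_+^2\sim\frac{2\theta^\alpha\gamma^{2-\alpha}}{(\alpha-1)(\alpha-2)}\,n^3\bar\mu_1(n).
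\end{equation}
We use Nagaev's theorem, see \cite{MN}: if $\zeta_i\ge0$ are i.i.d.\ with a regularly varying tail of index $-\alpha<-2$, then for each $\gamma>0$,
\[
\bbP\Big(\sum_{i=1}^n(\zeta_i-\E\zeta_i)>s\Big)\sim n\,\bbP(\zeta_1>s)\qquad\text{uniformly in }s\ge\gamma n .
\]
Let $0<\gamma<\delta$. Choose $M$, $p$ and $\varepsilon$, in this order, so that $\E w_p(X_1)+\gamma<m-\varepsilon$ and $m+\varepsilon<\E v_p(X_1)$. Since $v_p\ge0$, Chernoff's bound makes $\E\Xi_-^2$ exponentially small. The tails of $w_p(X_1)$ and $f(X_1)$ agree beyond $M$. Integrating Nagaev's estimate against $2(s-n\gamma)_+\,ds$ gives $\E\Xi_+^2\le(1+o(1))\Psi_n(\gamma)$. Hence $V_n\le(1+o(1))\Psi_n(\gamma)$.

\smallskip\noindent\textit{Part (iii), lower bound.}
Let $\gamma>\delta$ and
\[
B_i=\Big\{\sum_{j\ne i}a(X_j)\ge n(m-\gamma),\ \max_{j\ne i}X_j\le n\gamma\Big\}.
\]
This event is independent of $X_i$, and its probability tends to one. For any admissible treaty, the events $B_i\cap\{R_i>n\gamma\}$ are disjoint, and on the $i$-th of them $R-nm\ge R_i-n\gamma$. Using $f(X_i)\cx R_i\le X_i$, we get
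\[
\Var(R)\ge\sum_i\E[(R_i-n\gamma)_+^2\one_{B_i}]\ge\Psi_n(\gamma)-n\,\bbP(B_1^c)\,\E(X_1-n\gamma)_+^2=(1-o(1))\Psi_n(\gamma).
\]
Letting $\gamma\to\delta$ from both sides in \eqref{eq:kar} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}
We begin with two insurers, in a case where the bound of Theorem~\ref{thm:least} is attained exactly.

\begin{example}
Let $X_1,X_2$ be independent standard exponential claims, and let each insurer ask for the law of $X_i/2$. The function $d(t)=\log(e^t-t)$ is an increasing bijection of $\bbR_+$. Define a deterministic treaty by
\[
R=(X_1-d(R))_++(X_2-d(R))_+,\qquad Y_i=\min(X_i,d(R)).
\]
The first equation has a unique solution. Fix $t\ge0$ and write $d=d(t)$. The event $B=\{R>t\}$ equals $\{\sum_i(X_i-d)_+>t\}$. By lack of memory and $e^t=e^d+t$,
\[
\bbP(Y_i>d)=\bbP(X_i>d,\,B)=e^{-d}\big((1-e^{-d})e^{-t}+e^{-d}(1+t)e^{-t}\big)=e^{-2d}.
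\]
So the treaty is admissible. Every admissible treaty, with cessions $R_i'$, satisfies
\[
\E[R'_i\one_B]\ge\E[(X_i-d)_+\one_B]-\int(y-d)_+\,\nu_i(dy),
\]
and ours gives equality. Hence $\E(R-t)_+\le\E[(R'-t)\one_B]\le\E(R'-t)_+$. The treaty therefore solves \eqref{P} for all criteria that respect the convex order. \fin
\end{example}

The next two examples give the rates of Theorem~\ref{thm:main} for quota-share targets.

\begin{example}
Let the claims be standard exponential, and let $\nu$ be the law of $(1-\theta)X_1$ with $0<\theta<1$. Then $a=0$, $b(x)=x$, $m=\theta$ and $\lambda^*=1/\theta$. Quota-share contracts give the variance $\theta^2n$, whereas
\[
n^{-1}\log V_n\to-\min(1,\ \theta-1-\log\theta).
\]
The first rate corresponds to one very large claim. The second corresponds to a year in which the total claims fall short of the constant payment.

For claims uniform on $[0,1]$ and $\theta=1/2$, we have $a(x)=(x-\frac12)_+$, $b(x)=x$ and $m=1/4$. The infimum defining $I_+$ is attained at $\lambda=4$, and $e^{-I_+}=\frac12\cosh1$. The same $\lambda$ shows that $I_->\log4-1>I_+$. Thus $V_n^{1/n}\to\frac12\cosh1\approx0.77$. \fin
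\end{example}

\begin{example}
Take the Pareto law of \cite{AAG}, with $\bar\mu_1(x)=81(x+3)^{-4}$, mean $1$ and variance $2$. Let $\nu$ again be the law of $(1-\theta)X_1$. Then $\alpha=4$ and $\delta=m=\theta$, so $V_n\sim27\theta^2/n$, against $2\theta^2n$ for quota-share contracts. For a general Pareto index $\alpha>2$, $V_n$ has order $n^{3-\alpha}$. It tends to zero exactly when the claims have a finite third moment. \fin
\end{example}

Finally, the absolute continuity of $\nu$ cannot simply be dropped from Assumption~\ref{ass}.

\begin{example}
Let $\nu$ be the law of the stop-loss retention $\min(X_1,d)$. An admissible $Y_i$ is at most $\min(X_i,d)$ and has the same law, so the two coincide. There is only one admissible treaty, and $V_n=n\Var((X_1-d)_+)$. \fin
\end{example}

\section{Conclusion and Outlook}\label{sec:conc}
When two or more claims have a joint density and each party cares only about the law of its own loss, external randomness brings no gain. The gain in \eqref{P} comes from letting each settlement depend on the other claims, and in a large portfolio it can remove almost all of the reinsurer's risk. The risk does not leave the market. On the event $\{R=c_n\}$ the insurers jointly carry the entire fluctuation of the total claims, although none of them sees this in the law of its own retention.

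Several questions remain. The treaties of Theorem~\ref{thm:det} come from an extreme point argument and need not be monotone or continuous, so it is natural to ask how much of the gain survives under constraints against moral hazard. We have not characterized when the bound of Theorem~\ref{thm:least} is attained exactly. Nor have we determined the rate of $V_n$ for intermediate tails such as the lognormal, where only part (i) of Theorem~\ref{thm:main} applies to quota-share targets.

\appendix
\section{Details on couplings with constant sum}\label{app}
Couplings with constant sum are known to exist for many copies of a density bounded away from zero on an interval \cite{PWW}, and for monotone densities under a condition on the means \cite{WW}. Section~\ref{sec:large} needs a threshold that is uniform over different, irregular laws, so we give a direct argument. Sums of uniform variables, which appear in Step 1, are characterized by Mao et al.\ \cite{MWW}.

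\begin{proof}[Proof of Lemma~\ref{lem:mix}]
\textit{Step 1. If $\E Z=0$ and $|Z|\le L\in\mathbb N$, there are $U_1,\dots,U_{4L+2}$, each uniform on $[-\frac12,\frac12]$, with $Z+\sum_iU_i=0$.}
It suffices to write $Z$ as a sum of $2L+1$ differences of variables uniform on $[0,1)$. Let $\xi$ be such a variable, independent of $Z$, and let $\xi'$ be the fractional part of $Z+\xi$. Then $\xi'$ is uniform, and $Z'=Z+\xi-\xi'$ is a centered integer variable in $[-L,L]$.

The law of $Z'$ is a mixture of $\delta_0$ and of centered laws on pairs $\{-k,l\}$ with $1\le k,l\le L$. If $\zeta$ is uniform and $\zeta'$ is the fractional part of $\zeta+k/(k+l)$, then $(k+l)(\zeta-\zeta')$ has this two-point law. It is a sum of $k+l\le2L$ differences. Pad with zero differences, mix, and glue along $Z'$.

\smallskip\noindent\textit{Step 2. Put $\ell=1/(2j)$ and $K=8j^4$. Any $2K$ of the $j$-spread laws can be coupled to have sum $Z+\ell U$, with $U$ uniform on $[-\frac12,\frac12]$ and independent of $Z$.}
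Consider two of the laws, with associated sets $E$ and $E'$. If $s$ is within $1/(4j)$ of the sum of the midpoints of their intervals, then $\Leb(E\cap(s-E'))\ge1/(4j)$. Their convolution thus dominates $(4j^3)^{-1}\Leb$ on an interval of length $\ell$. In other words, it is a mixture in which the uniform law on that interval has weight $1/K$.

Arrange the laws in $K$ pairs and select one pair uniformly at random. Draw its sum from the uniform component, and draw the sums of the other pairs independently from their remaining components. Each pair sum has the correct law, and the total has the required form. We call the $2K$ laws a block. Its variable $Z$ lies in an interval of length $2KM$.

\smallskip\noindent\textit{Step 3. Conclusion.}
Let $L=\lceil2KM/\ell\rceil$ and $N_0=4K(4L+2)$. Form two families of $4L+2$ blocks each. By Lemma~\ref{lem:round}, couple the variables $Z$ of the first family, together with all laws outside the blocks, so that their sum is within $L\ell$ of its mean. By Step 1, the variables $\ell U$ of the second family can cancel this deviation. Independently of all these variables, couple the $Z$ of the second family in the same way, and cancel their deviation with the $\ell U$ of the first family.

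In each block, $Z$ and $U$ are independent, so the block total has the correct law. The overall sum is constant, and gluing along the block totals recovers the individual variables.

For measurability, translate each law so that its support starts at zero. The laws on $[0,M]^n$ with constant coordinate sum form a compact metrizable set, on which the map to the marginals is continuous. Such a map has a Borel right inverse on its image.
\end{proof}

\end{document}
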